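# The Exact Cost of Distribution-Free Robust Design in Function Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction certifies a neural PDE surrogate at a random input. A design optimizer instead searches an infinite-dimensional set and is drawn to the inputs where the surrogate errs in its favor. We show that when the true solution operator is holomorphic in the design, any black-box surrogate can be corrected, without retraining, so that one conformal quantile $q$ yields prediction regions valid at all designs simultaneously. Robust optimization over these regions is then near-optimal for the true PDE.

We also determine how small such regions can be. For a Sobolev-type ellipsoid of designs with semi-axes $\sigma_j$, the optimal half-width after $n$ solver calls is $q\cosh((1+o(1))\kappa r_n)$, up to a factor $1+o(1)$. Here $\kappa$ is an explicit multiple of $\log(1/q)$ after normalization, and $r_n$ solves $\prod_j(1+\sigma_j^2/r_n^2)^{1/2}=n$. Independent random calibration attains this bound, and no adaptive use of the solver improves it in the worst case.

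## 1 Introduction

Neural surrogates are attractive in engineering design because an optimizer can evaluate them far more often than it can call a numerical solver. To trust the result, one must know that the chosen design performs as predicted and that the surrogate has not hidden a much better one.

Patel and Tewari [1] gave distribution-free guarantees of both kinds when the decision is made after the PDE state has been predicted. They left open the iterative setting, which includes shape optimization and material design. There the design is itself an input to the PDE, and the surrogate is queried throughout the search. They also asked about other architectures and about PDE control.

This setting calls for coverage at every design, and ordinary calibration cannot supply it. A surrogate may be arbitrarily wrong on a set that calibration never visits. Covering the design set by solves at spacing $r$ and invoking Lipschitz continuity leaves an error of order $r$. For a Sobolev ball, $r$ decreases only like a power of $1/\log n$.

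We use a property of the PDE in place of any property of the surrogate. Suppose the true solution is holomorphic in the design on a complex tube of half-width $h$, where it is bounded by $M$. Through any design we draw a random line whose points, outside a gap of half-length $r$, are distributed much like calibration inputs. We evaluate the surrogate at those points and extrapolate across the gap. A conformal quantile $q$ then becomes the half-width

$$
\Phi(r,q):=q\cosh\Big(\frac rh\log\frac Mq\Big)\asymp M^{r/h}q^{1-r/h}. \tag{1}
$$

The geometric scale $r$ now affects only the exponent. Our contributions are as follows.

- **Coverage at every design.** We construct regions that hold simultaneously over the design set, for any measurable surrogate and any distribution of problem instances. They bound suboptimality relative to the true global optimum (Theorems 3.3 and 3.4, Corollary 3.5).
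- **The exact cost.** For design ellipsoids with semi-axes $\sigma_j\sim Rj^{-\gamma}$, $\gamma>1/2$, the optimal half-width is (1) with
$$
r=(1+o(1))\,R\left(\frac{\pi}{2\sin(\pi/2\gamma)\,\log n}\right)^{\gamma}.
$$
The lower bound applies to adaptive, randomized procedures (Theorems 3.6 and 3.7).
- **Certification is cheaper than learning.** For any $\theta>0$, half-width of order $q^{1-\theta}$ needs a number of solves independent of $q$. When $\gamma>1$, half-width $2q$ needs $q^{-o(1)}$ solves, whereas learning the operator to that accuracy needs order $q^{-1/\gamma}$ or more.

## 2 Background

### 2.1 Conformal Prediction

Given $n+1$ exchangeable scores and $\beta\in[1/(n+1),1)$, the last score exceeds the $\lceil(n+1)(1-\beta)\rceil$-th smallest of the others with probability at most $\beta$ [2]. This guarantee averages over the test input. Without structural assumptions, informative coverage at each individual input is impossible [3].

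### 2.2 Predict-Then-Optimize

In [1], an unknown state $u$ is enclosed in a region $\mathcal C$, and one minimizes $\sup_{u\in\mathcal C}J[w,u]$ over decisions $w$. Here the state $G(w)$ depends on the decision. The true problem and its robust counterpart are

$$
\inf_{w\in\mathcal W}J[w,G(w)]
\qquad\text{and}\qquad
\inf_{w\in\mathcal W}\ \sup_{u\in\mathcal C(w)}J[w,u].
$$

### 2.3 Sobolev Balls and Gaussian Fields

Let $Z$ be a nonzero centered Gaussian element of a real separable Banach space $\mathcal X$, with Cameron–Martin norm $|\cdot|$. The admissible designs form the compact set $\mathcal W=\{w:|w|\le1\}$. Define

$$
\mathcal N(r):=\Big(\mathbb E\,e^{-\|Z\|^2/2r^2}\Big)^{-1}.
$$

If $\mathcal X$ is a Hilbert space, then $Z=\sum_j\sigma_jg_je_j$ for orthonormal $e_j$, independent standard normal $g_j$, and a nonincreasing square-summable sequence $\sigma_j$. In that case

$$
\mathcal W=\Big\{w:\sum_j w_j^2/\sigma_j^2\le1\Big\},
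\qquad
\mathcal N(r)=\prod_j\big(1+\sigma_j^2/r^2\big)^{1/2}.
$$

For example, the unit ball of $H^s(\mathbb T^d)$ in $\mathcal X=H^{s-\tau}(\mathbb T^d)$, with $\tau>d/2$, has $\sigma_j\sim(\omega_d/j)^{\tau/d}$. Here $\omega_d$ is the volume of the Euclidean unit ball.

We use two standard facts [4]. Each $w\in\mathcal W$ has an associated measurable linear functional $\xi_w$ with $\xi_w(Z)\sim N(0,|w|^2)$. The Cameron–Martin formula gives, for $\lambda>0$ and Borel $B$,

$$
\mathbb E\Big[\mathbf 1_B(w+\lambda Z)\,e^{-\xi_w(Z)/\lambda-|w|^2/2\lambda^2}\Big]=\mathbb P(\lambda Z\in B). \tag{2}
$$

The Khatri–Šidák inequality gives, for symmetric convex Borel $F$,

$$
\mathbb P(Z\in F,\ |\xi_w(Z)|\le b)\ge\mathbb P(Z\in F)\,\mathbb P(|\xi_w(Z)|\le b). \tag{3}
$$

### 2.4 Holomorphic Operators

Many PDE solutions depend holomorphically on coefficients and domains [5, 6]. On a line in design space, they are therefore close to polynomials. We need two one-dimensional results.

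*Bernstein's theorem* [7, Theorem 8.2]. Suppose $f$ is holomorphic and bounded by $M$ inside the ellipse with foci $\pm1$ and semi-axis sum $\varrho>1$. Then its degree-$m$ Chebyshev truncation has error at most $2M\varrho^{-m}/(\varrho-1)$ on $[-1,1]$. Testing against unit vectors gives the same bound for Hilbert-valued $f$.

*The sharp Remez inequality* [8, Theorem 1.1]. Suppose a trigonometric polynomial of degree at most $k$ has modulus at most $1$ outside a subset of $[-\pi,\pi]$ of measure $4\varphi<2\pi$. Then its modulus is everywhere at most

$$
\mathsf T_{2k}(\sec\varphi)=\cosh\big(2k\operatorname{artanh}(\sin\varphi)\big), \tag{4}
$$

where $\mathsf T_m$ is the Chebyshev polynomial.

## 3 Method

We first describe calibration and correction, then apply them to robust design, and finally show that they are optimal. Proofs are in the appendices.

### 3.1 Notation

States lie in a real separable Hilbert space $\mathcal U$. A problem instance is a pair $(A,G)$, where $A$ is an observed context and $G:\mathcal X\to\mathcal U$ is the unknown design-to-state map. The calibration instances $(A_i,G_i)$ and the test instance $(A',G')$ are i.i.d. from an arbitrary law $\mathcal P$. A single fixed operator is a special case.

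The surrogate $\widehat G(a,w)$ is any measurable map fixed before calibration. At a requested design, the solver returns a state within a known tolerance $\varepsilon\ge0$ of the truth. The spectral truncation in [1] is one source of such a tolerance.

**Assumption 3.1 (Holomorphy).** For known $h,M>0$, almost every $G$ extends holomorphically to $\{w:\|\operatorname{Im}w\|<h\}$, with norm at most $M$.

A *procedure* may call the solver $n$ times on calibration instances, choosing designs anywhere in $\mathcal X$ adaptively and at random. It sees all contexts, may evaluate the surrogate freely, and returns regions $\mathcal C(w)\subset\mathcal U$. It is *valid* if

$$
\mathbb P\big(G'(w)\in\mathcal C(w)\text{ for all }w\in\mathcal W\big)\ge1-\alpha
$$

for every law satisfying Assumption 3.1, every surrogate, and every solver of tolerance $\varepsilon$. Its *width* is $\sup_{w\in\mathcal W}\operatorname{diam}\mathcal C(w)$.

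### 3.2 Random-Amplitude Calibration

Fix $T>0$. Let $S$ be independent of $Z$, with density $(1+\lambda)^{-2}$ on $(0,\infty)$. Let $\mu$ be the law of $SZ$ conditioned on $\operatorname{dist}(SZ,\mathcal W)\le T$. Thus calibration designs are Gaussian fields with a random amplitude.

Draw $W_1,\dots,W_n$ independently from $\mu$, and let $U_i$ be the solver output for $G_i(W_i)$. Set

$$
\widehat q:=\varepsilon+\Big(\text{the }\lceil(n+1)(1-\beta)\rceil\text{-th smallest of the residuals }\|\widehat G(A_i,W_i)-U_i\|\Big).
$$

For $0<r<T$, put

$$
\ell:=3+2\log\mathcal N(r),\qquad \Gamma:=1000\,\ell^2\,(T/r)\,\mathcal N(r).
$$

Given $w\in\mathcal W$, let $V$ have density, relative to the law of $Z$, proportional to

$$
e^{-\|z\|^2/2r^2}\,\mathbf 1_{E_w}(z),
\qquad
E_w:=\{z:\|z\|^2\le(\ell-1)r^2,\ |\xi_w(z)|\le\ell^{-1/2}\}.
$$

Take $\log\vartheta$ independently and uniformly from $[-1/\ell,0]$, and define the random direction

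$$
Y_w:=\frac{\vartheta V}{\sqrt{r^2+\|V\|^2}},\qquad\text{so that }\|Y_w\|\le1.
$$

In the Hilbert case, $V$ can be sampled by rejection from the Gaussian with coordinate variances $\sigma_j^2r^2/(\sigma_j^2+r^2)$. This takes at most $3\sqrt\ell$ trials on average.

The main estimate says that the single law $\mu$ controls the random lines through all designs.

**Lemma 3.2.** For every $w\in\mathcal W$, every $r\le|t|\le T$, and every Borel set $B$,

$$
\mathbb P(w+tY_w\in B)\le\Gamma\,\mu(B).
$$

### 3.3 Self-Corrected Prediction Regions

For a design $w$ and direction $y$, write

$$
D_y(t):=\tfrac12\big[\widehat G(A',w+ty)+\widehat G(A',w-ty)\big].
$$

For $k\ge1$ and $j=0,\dots,k$, define nodes $t_j\in[r,T]$, weights $c_j$, and an approximation error $\varepsilon_k$ by

$$
t_j^2=\frac{T^2+r^2}2-\frac{T^2-r^2}2\cos\frac{\pi j}k,
\qquad
c_j=\prod_{i\ne j}\frac{t_i^2}{t_i^2-t_j^2},
\qquad
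\varepsilon_k=\frac{2MT}h\,e^{-2k\operatorname{arsinh}(h/T)}.
$$

**Algorithm 1 (Prediction region at $w$).**

1. Draw $I$ independent copies $y_1,\dots,y_I$ of $Y_w$.
2. Compute $u_i=\sum_{j=0}^kc_jD_{y_i}(t_j)$ for each $i$.
3. Set $\widehat\rho=(\widehat q+2\varepsilon_k)\cosh(2k\operatorname{artanh}(r/T))$.
4. Return the set $\mathcal C(w)$ of states within $\widehat\rho$ of more than half of the $u_i$.

The algorithm uses $2(k+1)I$ surrogate evaluations and no solves. A value $k=O(\log(M/\widehat q))$ makes $\varepsilon_k$ small relative to $\widehat q$.

**Theorem 3.3 (Coverage along any optimizer).** Suppose Assumption 3.1 holds and

$$
\frac1{n+1}\le\beta\le\frac{\alpha}{8(K+1)\Gamma}.
$$

Choose $k\le K$ as any function of $\widehat q$. Let $w_1,w_2,\dots\in\mathcal W$ be chosen adaptively, and run Algorithm 1 at $w_m$ with $I=\lceil8\log(2m^2/\alpha')\rceil$ fresh directions. Then every region has diameter at most $2\widehat\rho$, and

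$$
\mathbb P\big(G'(w_m)\in\mathcal C(w_m)\text{ for all }m\big)\ge1-\alpha-\alpha'.
$$

Allowing a few inaccurate points on each line removes the dependence of $n$ on $K$. Taking the majority under the law of $Y_w$ then gives coverage at all designs at once. The resulting regions are defined in Appendix B.2. Unlike those of Algorithm 1, they involve infinitely many surrogate values.

**Theorem 3.4 (Simultaneous coverage).** Suppose Assumption 3.1 holds, $\delta\in(0,1)$, $(1+\delta)r<T$, and

$$
\frac1{n+1}\le\beta\le\frac{\alpha\delta r}{26\,T\,\Gamma}.
$$

There are regions $\mathcal C_k(w)$, determined by $\widehat q$ and $\widehat G(A',\cdot)$, such that

$$
\operatorname{diam}\mathcal C_k(w)\le2(\widehat q+2\varepsilon_k)\cosh\Big(2k\operatorname{artanh}\frac{(1+\delta)r}T\Big)
$$

and $\mathbb P\big(G'(w)\in\mathcal C_k(w)\text{ for all }w\in\mathcal W,\ k\ge1\big)\ge1-\alpha$.

### 3.4 Calibration Across PDE Families

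The first two examples use $\mathcal X=C(\mathbb T^d)$. They also apply to any Sobolev space embedded in $C(\mathbb T^d)$, after dividing $h$ by the embedding constant.

**Material design.** On a domain $\Omega\subset[0,1]^d$, let $G(w)\in H_0^1(\Omega)$ solve $-\nabla\cdot(b(w)\nabla u)=f$, where

$$
b(w)=b_0+\frac{b_1-b_0}{1+e^{-w}},\qquad 0<b_0<b_1.
$$

If $|\operatorname{Im}w|<\pi/2$, then $\operatorname{Re}e^{-w}>0$, so $\operatorname{Re}b\ge b_0$ and $|b|\le b_1$. The Lax–Milgram theorem and holomorphy of operator inversion give Assumption 3.1 with $h=\pi/2$ and $M=\|f\|_{H^{-1}}/b_0$.

**Waveguide design.** Let $\|\psi\|_{L^2}=1$, and let $G(w)$ consist of the real and imaginary parts of $\psi_-=e^{-it(-\Delta+w)}\psi$. Put $\psi_+=e^{it(-\Delta+w)}\bar\psi$. Both are entire in $w$, with norm at most $e^{|t|\|\operatorname{Im}w\|_\infty}$. The extension $\big((\psi_-+\psi_+)/2,\,(\psi_--\psi_+)/2i\big)$ satisfies Assumption 3.1 for any $h$, with $M=e^{|t|h}$.

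**Shape optimization.** Shape holomorphy is usually local [6]. Suppose $G$ is holomorphic and bounded by $M$ only within complex distance $h$ of $\mathcal W$. Take $T=h/2$. Taylor's theorem then replaces Bernstein's theorem, and Theorems 3.3 and 3.4 hold with $\varepsilon_k=M4^{-k}$.

### 3.5 Robust Functional Design

Let $\overline J(w):=\sup_{u\in\mathcal C_k(w)}J[w,u]$ and $J^*:=\inf_{w\in\mathcal W}J[w,G'(w)]$.

**Corollary 3.5 (Global suboptimality).** Let $\Delta$ be the diameter bound in Theorem 3.4. With probability at least $1-\alpha$, the following holds for every objective that is $L$-Lipschitz in $u$. If $\overline J(\widehat w)\le\inf_{\mathcal W}\overline J+\zeta$, then

$$
J^*\le J[\widehat w,G'(\widehat w)]\le\overline J(\widehat w)\le J^*+L\Delta+\zeta.
$$

Indeed, on the coverage event, $J[w,G'(w)]\le\overline J(w)\le J[w,G'(w)]+L\Delta$ for every $w$. No convexity is needed, and the objective may be chosen after calibration.

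### 3.6 The Exact Cost of Certification

Essentially the same determinant limits every procedure.

**Theorem 3.6 (Lower bound).** Let $\mathcal X$ be a Hilbert space, $r>0$, $0<\delta\le1/2$, and $0<q<M$. Define

$$
\mathcal N_\delta(r):=\prod_{\sigma_j\ge\delta r}\Big(1+\frac{\sigma_j^2}{r^2}\Big)^{1/2},
\quad
p:=\frac{4(n+1)}{\delta^2\mathcal N_\delta(r)},
\quad
\Lambda:=\cosh\frac{\sqrt{1-\delta}\;r\log(M/q)}{\sqrt{h^2+8r^2/\delta^2}}.
$$

Take the surrogate to be zero.

1. Let $\varepsilon=q$. When $G=0$ and the solver always returns zero, every valid procedure has width at least $2\Lambda q$ with probability at least $1-2\alpha-p$.
2. Let $\varepsilon=q$ and $J[w,u]=-\langle u,u_0\rangle$ for a unit vector $u_0$. For any method that selects $\widehat w$ after $n$ solves, there are a fixed operator satisfying Assumption 3.1 and a solver with the following property. With probability at least $1-p$, all residuals vanish, yet $J[\widehat w,G(\widehat w)]-J^*\ge(\Lambda-1)q$.
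3. Let $\varepsilon=0$. There is a law satisfying Assumption 3.1 under which the following holds for every valid procedure that solves each calibration instance at most once. With probability at least $1-2\alpha-p$, all residuals are at most $q$, yet the width is at least $2\Lambda q$.

The upper and lower bounds agree, including the leading constant.

**Theorem 3.7 (Main theorem).** Let $\mathcal X$ be a Hilbert space and $\sigma_j\sim Rj^{-\gamma}$ with $\gamma>1/2$. Put

$$
c_\gamma:=\frac{\pi}{2\sin(\pi/2\gamma)},\qquad r_n:=R\Big(\frac{c_\gamma}{\log n}\Big)^\gamma.
$$

For $\alpha\in(0,1/2)$ and $\eta\in(0,1)$, there are $n_0$ and $q_0>0$, depending only on $(\sigma_j),h,\alpha,\eta$, such that the following hold for all $n\ge n_0$.

**(a)** Calibration with $\beta=1/(n+1)$ and a suitable $T$ gives a valid procedure whose width is at most

$$
2(1+\eta)\,\Phi\big((1+\eta)r_n,\widehat q\big)\qquad\text{whenever }0<\widehat q\le q_0M.
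$$

**(b)** For every $q\in(0,M)$, all three conclusions of Theorem 3.6 hold with $p\le\eta$ and

$$
2\Lambda q\ge2\,\Phi\big((1-\eta)r_n,q\big).
$$

In the instance of Theorem 3.6(1), our quantile is $\widehat q=q$, so (a) and (b) compare the same quantity. Algorithm 1 also attains the diameter in (a), provided $\log(M/\varepsilon)=n^{o(1)}$.

Solving for $n$ gives the cost of a constant-factor guarantee. For fixed $\Lambda_0>1$, the number of solves necessary and sufficient for half-width $\Lambda_0q$ satisfies

$$
\log n\sim c_\gamma\left(\frac{R\log(M/q)}{h\operatorname{arcosh}\Lambda_0}\right)^{1/\gamma}\qquad(q\to0). \tag{5}
$$

For $\gamma>1$, this is $n=q^{-o(1)}$. Without a surrogate, accuracy $q$ requires $n\gtrsim q^{-1/\gamma}$, even with exact solves (Appendix E).

The cost is not given by a covering number. The metric entropy of $\mathcal W$ at radius $r$ is asymptotic to $\gamma(R/r)^{1/\gamma}$ [9], whereas $\log\mathcal N(r)\sim c_\gamma(R/r)^{1/\gamma}$. The ratio $c_\gamma/\gamma$ exceeds one and diverges as $\gamma\downarrow1/2$.

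For holomorphy in the uniform norm, we obtain the sharp order.

**Corollary 3.8.** Let $\mathcal X=C(\mathbb T^d)$, and let $\mathcal W$ be the unit ball of $H^s(\mathbb T^d)$ with $s>d/2$. Then Theorem 3.7 holds with $(1+\eta)r_n$ replaced by $C(\log n)^{-s/d}$ and $(1-\eta)r_n$ replaced by $c(\log n)^{-s/d}$. The constants $c,C>0$ depend only on $s$ and $d$.

## 4 Related Work

### 4.1 Conformal Prediction over Function Spaces

The closest work is [1], from which we take the robust formulation and the treatment of inexact observations. Other conformal methods for operators [10, 11] also give guarantees at an exchangeable test input. Conformal methods for design and policy optimization [12, 13] account for the shift to a specified design distribution. They do not give simultaneous coverage of a function-space design set or a comparison with its true optimum.

### 4.2 Certified Design and Extrapolation

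Halilovic and Heinzel [14] use PDE residual bounds to certify descent and stationarity for finitely parametrized controls. Their method requires the equation and its stability constants. Ours uses solver outputs and the constants $h,M$, and our lower bounds concern this black-box setting.

Adcock, Brugiapaglia and Wang [15] prove uniform out-of-distribution rates for holomorphic operators learned with specific polynomial and network classes. We instead certify a given, unrestricted surrogate. Hölder-type losses in one-dimensional analytic continuation are classical [16], as are lower bounds based on functions that are large between samples [17].

### 4.3 Self-Correction

Correcting a program by querying it at random related inputs is due to Blum, Luby and Rubinfeld [18]. Gemmell and Sudan [19] give correctors for polynomials based on random low-degree curves. Goldwasser, Shafer, Vafa and Vaikuntanathan [20] apply self-correction to learned models. For degree $k$ in dimension $D$, their error amplification is $O(Dk^2)^k$. Their input distributions differ from ours, and that bound has no infinite-dimensional limit.

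The Gaussian change of measure in Lemma 3.2 also underlies randomized smoothing [21]. Our choice of covariances was guided by rate-distortion theory with source-uncorrelated errors [22]. To our knowledge, Lemma 3.2, the matching lower bound, and the resulting formula for the cost of certification are new.

## 5 Discussion

For holomorphic PDE families, conformal robust design extends to the iterative setting raised in [1], with no restriction on the surrogate's architecture. The number of solves required is governed by a determinant of the design set.

The quantile is measured under $\mu$, whose draws are rougher than admissible designs, so the surrogate should be trained on such inputs. Some enlargement is unavoidable: solving only at admissible designs loses a fixed power of the accuracy (Appendix E).

The results are theoretical, and we have not tested the finite-sample constants. We also do not address the computational cost of global optimization. The exact constant in the uniform norm remains open. So does the optimal width when a single fixed operator can be solved exactly, since our lower bounds use either solver tolerance or variation between instances.

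## Appendix A. Proof of Lemma 3.2

Write $g(z)=e^{-\|z\|^2/2r^2}$, $\nu(z)=\sqrt{r^2+\|z\|^2}$, and $\mathcal N=\mathcal N(r)$.

**The normalizing constant.** We have $\mathbb Eg(Z)=1/\mathcal N$, and $g(z)\le1/(e\mathcal N)$ when $\|z\|^2>(\ell-1)r^2$. Hence

$$
\mathbb E\big[g(Z)\mathbf 1\{\|Z\|^2\le(\ell-1)r^2\}\big]\ge(1-e^{-1})/\mathcal N.
$$

The function inside this expectation is a nonnegative mixture of indicators of centered balls, so (3) applies to it. Since $|w|\le1$ and $\ell\ge3$,

$$
\mathbb P(|\xi_w(Z)|\le\ell^{-1/2})\ge\sqrt{2/\pi}\;e^{-1/6}\ell^{-1/2}.
$$

Together these give

$$
\mathbb E[g(Z)\mathbf 1_{E_w}(Z)]\ge\frac1{3\sqrt\ell\,\mathcal N}. \tag{6}
$$

**Cancellation of the shift.** The law of $Y_w$ is symmetric, so assume $r\le t\le T$. Given $V=z$, we have $tY_w=\lambda z$, where $\lambda$ has density $\ell/\lambda$ on

$$
I(z)=\big[te^{-1/\ell}/\nu(z),\ t/\nu(z)\big].
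$$

Let $z\in E_w$ and $\lambda\in I(z)$. Then $r\le\nu(z)\le r\sqrt\ell$, so

$$
\lambda\le T/r,\qquad 1/\lambda\le e^{1/\ell}\nu(z)/r\le2\sqrt\ell.
$$

Using $e^{2/\ell}-1\le3/\ell$, we obtain

$$
\frac{\xi_w(z)}\lambda+\frac{|w|^2}{2\lambda^2}-\frac{\|z\|^2}{2r^2}
\le2+\frac12+\frac{(e^{2/\ell}-1)\nu(z)^2}{2r^2}\le4.
$$

Thus $g(z)$ is at most $e^4$ times the exponential weight in (2). Combining (6), Fubini's theorem and (2) yields

$$
\begin{aligned}
\mathbb P(w+tY_w\in B)
&\le3\ell^{3/2}\mathcal N\;\mathbb E\Big[g(Z)\mathbf 1_{E_w}(Z)\int_{I(Z)}\mathbf 1_B(w+\lambda Z)\frac{d\lambda}\lambda\Big]\\
&\le3e^4\ell^{3/2}\mathcal N\int_{1/(2\sqrt\ell)}^{T/r}\mathbb P(\lambda Z\in B)\frac{d\lambda}\lambda.
\end{aligned}
$$

**Comparison with $\mu$.** On this range, $(1+\lambda)^2/\lambda=2+\lambda+1/\lambda\le5\sqrt\ell\,T/r$. Since $15e^4<1000$, the last display is at most $\Gamma\,\mathbb P(SZ\in B)$.

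The point $w+tY_w$ always lies within distance $T$ of $\mathcal W$, so we may intersect $B$ with that neighborhood. For such sets, $\mathbb P(SZ\in B)\le\mu(B)$. ∎

## Appendix B. Coverage Guarantees

Define the random set on which the surrogate is inaccurate:

$$
B:=\{x\in\mathcal X:\|\widehat G(A',x)-G'(x)\|>\widehat q\}.
$$

Draw an independent $W'\sim\mu$. The true errors $\|\widehat G(A_i,W_i)-G_i(W_i)\|$ and their test counterpart are exchangeable. Each true calibration error exceeds the observed residual by at most $\varepsilon$, so $\widehat q$ is at least the corresponding order statistic of the true errors. Therefore $\mathbb E\mu(B)=\mathbb P(W'\in B)\le\beta$. By Markov's inequality, the event

$$
\mathcal E:=\{\mu(B)\le\beta/\alpha\}
$$

has probability at least $1-\alpha$. This one event will serve for all designs.

Next fix $w\in\mathcal W$ and $\|y\|\le1$. The map $t\mapsto G'(w+ty)$ is holomorphic and bounded by $M$ for $|\operatorname{Im}t|<h$. Apply Bernstein's theorem on $[-T,T]$ with $\varrho=e^{\operatorname{arsinh}(h/T)}\ge1+h/T$, and take even parts. This gives an even $\mathcal U$-valued polynomial $P_y$ of degree at most $2k$ such that

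$$
\|P_y(0)-G'(w)\|\le\varepsilon_k, \tag{7}
$$

$$
\|P_y(t)-D_y(t)\|\le\widehat q+\varepsilon_k\quad\text{if }|t|\le T\text{ and }w\pm ty\notin B. \tag{8}
$$

### B.1 Proof of Theorem 3.3

The $c_j$ are the Lagrange weights for evaluation at zero from the nodes $t_j^2$. Hence $\sum_jc_jP_y(t_j)=P_y(0)$. The weights alternate in sign, as do the values $\pm1$ of the Chebyshev polynomial of $[r^2,T^2]$ at these nodes. Interpolating that polynomial gives

$$
\sum_j|c_j|=\mathsf T_k\Big(\frac{T^2+r^2}{T^2-r^2}\Big)=\cosh\big(2k\operatorname{artanh}(r/T)\big).
$$

By (7) and (8), an estimate $u_i$ is within $\widehat\rho$ of $G'(w)$ whenever its $2(k+1)$ query points avoid $B$. On $\mathcal E$, Lemma 3.2 shows that this fails with probability at most $2(k+1)\Gamma\beta/\alpha\le1/4$.

Condition on the calibration data, the test instance and the optimizer's history. On $\mathcal E$, Hoeffding's inequality bounds the probability that step $m$ lacks a correct majority by $e^{-I/8}\le\alpha'/(2m^2)$. These bounds sum to less than $\alpha'$.

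Finally, any two strict majorities share an index, so each region has diameter at most $2\widehat\rho$. ∎

### B.2 Proof of Theorem 3.4

Put $\varphi_0=\arcsin(r/T)$ and $\omega=\delta r/(2T)$. Say that a state $u$ *fits* a direction $y$ if there is an even polynomial $P$ of degree at most $2k$ such that $\|u-P(0)\|\le\varepsilon_k$ and

$$
\|P(T\sin\varphi)-D_y(T\sin\varphi)\|\le\widehat q+\varepsilon_k
$$

for all $\varphi\in[\varphi_0,\pi/2]$ outside a set of measure at most $\omega$. Define $\mathcal C_k(w)$ to consist of the states that fit every direction in some Borel set of probability greater than $1/2$ under the law of $Y_w$.

**Coverage.** Work on $\mathcal E$ and fix any $w$. Consider the angles $\varphi\in[\varphi_0,\pi/2]$ for which at least one of the points $w\pm(T\sin\varphi)Y_w$ lies in $B$. By Lemma 3.2, their expected measure is at most $\pi\Gamma\beta/\alpha\le\omega/4$.

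With probability at least $3/4$ over $Y_w$, their measure is therefore at most $\omega$. By (7) and (8), $G'(w)$ fits all such directions, for every $k$.

**Diameter.** Any $u,u'\in\mathcal C_k(w)$ fit a common direction, through polynomials $P$ and $P'$. Let $\varphi_1=\varphi_0+2\omega$. For $0\le x\le2\omega$, we have $\sin(\varphi_0+x)\le(1+\delta)r/T<1$. Thus $\varphi_1<\pi/2$ and $\sin\varphi_1\le(1+\delta)r/T$.

For a unit vector $u_0$, the function

$$
\psi\longmapsto\big\langle(P-P')(T\sin(\psi/2)),\,u_0\big\rangle
$$

is an even trigonometric polynomial of degree at most $k$. Its modulus is at most $2(\widehat q+\varepsilon_k)$ outside a subset of $[-\pi,\pi]$ of measure at most $4\varphi_1$. Applying (4) at $\psi=0$ and maximizing over $u_0$ gives

$$
\|u-u'\|\le2\varepsilon_k+2(\widehat q+\varepsilon_k)\cosh\big(2k\operatorname{artanh}(\sin\varphi_1)\big).
$$

This is at most the stated bound. ∎

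## Appendix C. Proof of Theorem 3.6

We construct a random ball that is unlikely to contain any prescribed point but always contains an admissible design well inside it. We then build an operator that is small outside the ball and large at that design.

Let $D$ be the number of indices with $\sigma_j\ge\delta r$, and let $\Pi$ be the projection onto those coordinates. If $D=0$, then $p>1$ and there is nothing to prove.

### C.1 The Random Ball

For $j\le D$, put $\theta_j=\sigma_j^2/(\sigma_j^2+r^2)\in[\delta^2/2,1]$. Let $z$ be uniform in the unit ball of $\mathbb R^D$, and write $\theta(z)=\sum_j\theta_jz_j^2$. With probability at least $1/2$, we have $\|z\|\ge1/2$ and hence $\theta(z)\in[\delta^2/8,1]$.

At most $1+\delta^{-1}\log(8/\delta^2)\le2/\delta^2$ intervals of the form $((1-\delta)^{i+1},(1-\delta)^i]$ meet this range. So there is a number $b$ with $1\le b^2\le8/\delta^2$ for which the event

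$$
1-\delta<b^2\theta(z)\le1 \tag{9}
$$

has probability at least $\delta^2/4$. Condition on (9), and define $c,v\in\Pi\mathcal X$ by

$$
c_j=b\sqrt{\sigma_j^2+r^2}\;z_j,\qquad v_j=\theta_jc_j.
$$

Then $\sum_jv_j^2/\sigma_j^2=b^2\theta(z)\le1$, so $v\in\mathcal W$. Moreover,

$$
\|v-c\|^2=b^2r^2\sum_j(1-\theta_j)z_j^2\le b^2r^2-(1-\delta)r^2. \tag{10}
$$

Before conditioning, $c$ is uniform on an ellipsoid whose volume is $\mathcal N_\delta(r)$ times that of a ball of radius $br$. After conditioning, every fixed $x\in\mathcal X$ therefore satisfies

$$
\mathbb P(\|\Pi x-c\|<br)\le\frac4{\delta^2\mathcal N_\delta(r)}=\frac p{n+1}. \tag{11}
$$

Call $x$ a *hit* when $\|\Pi x-c\|<br$.

### C.2 The Operator

Fix a unit vector $u_0\in\mathcal U$ and set

$$
Q(x)=\sum_{j\le D}(x_j-c_j)^2-b^2r^2,
\qquad
\kappa=\frac{\log(M/q)}{\sqrt{h^2+b^2r^2}},
\qquad
f_c(x)=q\cos\big(\kappa\sqrt{Q(x)}\big)\,u_0.
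$$

This map is entire because cosine is even. For any complex vector $a$,

$$
\Big(\operatorname{Im}\sqrt{\textstyle\sum_j a_j^2}\Big)^2
=\tfrac12\Big(\big|\textstyle\sum_j a_j^2\big|-\operatorname{Re}\sum_j a_j^2\Big)
\le\|\operatorname{Im}a\|^2.
$$

Take $a=(\Pi x-c,\,ibr)$. For $\|\operatorname{Im}x\|<h$, this gives $\|f_c(x)\|\le qe^{\kappa\sqrt{h^2+b^2r^2}}=M$. Thus both $f_c$ and $-f_c$ satisfy Assumption 3.1.

If a real design $x$ is not a hit, then $Q(x)\ge0$ and $\|f_c(x)\|\le q$. By (10), on the other hand,

$$
\langle f_c(v),u_0\rangle\ge q\cosh(\kappa\sqrt{1-\delta}\,r)\ge\Lambda q.
$$

### C.3 The Three Conclusions

Take the contexts to be constant. In parts 1 and 2, let the solver for $\pm f_c$ return the exact state at hits and zero elsewhere. This solver has tolerance $q$.

*Part 1.* Run the procedure with every solver answer equal to zero. Its queries are independent of $c$, so by (11), with probability at least $1-p$, none is a hit. On that event, the runs for $0$, $f_c$ and $-f_c$ coincide when they use the same random seed.

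Apply validity to $f_c$ and to $-f_c$, and average over $c$. With probability at least $1-2\alpha-p$, the region $\mathcal C(v)$ from the zero run contains both $f_c(v)$ and $-f_c(v)$. Its diameter is then at least $2\Lambda q$.

*Part 2.* Apply (11) to the $n$ queries and the selected design of the zero run. With probability at least $1-p$, none is a hit. The run for $f_c$ is then identical, and

$$
J[\widehat w,f_c(\widehat w)]\ge-q,\qquad J^*\le J[v,f_c(v)]\le-\Lambda q.
$$

By averaging, some fixed $c$ has this property with probability at least $1-p$ over the method's randomness.

*Part 3.* Let $\mathcal P$ be the law of $\pm f_c$, with an independent uniform sign. Each query is independent of the fresh instance on which it is made. By (11), all residuals are at most $q$ with probability at least $1-p$.

Let $v'$ be the design associated with the test instance. The returned regions are independent of that instance, and its sign is symmetric. Validity therefore implies that each of $G'(v')$ and $-G'(v')$ lies in $\mathcal C(v')$ with probability at least $1-\alpha$. A union bound completes the proof. ∎

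## Appendix D. The Exact Asymptotics

### D.1 Proof of Theorem 3.7

For any $\eta'>0$, all but finitely many $\sigma_j$ lie between $(1\pm\eta')Rj^{-\gamma}$. The exceptions contribute $O(\log(1/r))$ to $\log\mathcal N(r)$. Comparing monotone sums with integrals gives, as $r\to0$,

$$
\log\mathcal N(r)\sim\Big(\frac Rr\Big)^{1/\gamma}\frac12\int_0^\infty\log(1+x^{-2\gamma})\,dx=c_\gamma\Big(\frac Rr\Big)^{1/\gamma}. \tag{12}
$$

The integral is evaluated by parts:

$$
\int_0^\infty\log(1+x^{-2\gamma})\,dx=2\gamma\int_0^\infty\frac{dx}{1+x^{2\gamma}}=\frac{\pi}{\sin(\pi/2\gamma)}.
$$

The same argument gives $\log\mathcal N_\delta(r)\sim c_{\gamma,\delta}(R/r)^{1/\gamma}$, where the integral defining $c_{\gamma,\delta}$ stops at $\delta^{-1/\gamma}$. In particular, $c_{\gamma,\delta}\uparrow c_\gamma$ as $\delta\downarrow0$.

**Upper bound.** Choose $\delta$ with $(1+\delta)^5\le1+\eta$. Choose $T$ so large that $a:=\operatorname{arsinh}(h/T)$ satisfies $aT\ge h/(1+\delta)$. Set $r=(1+\delta)r_n$. By (12),

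$$
\log(T\Gamma/r)\sim(1+\delta)^{-1/\gamma}\log n.
$$

Hence $\beta=1/(n+1)$ satisfies the hypothesis of Theorem 3.4 for large $n$.

Let $k$ be the least positive integer with $2\varepsilon_k\le\delta\widehat q$, taking $k=1$ if $\widehat q=0$. This choice is allowed because Theorem 3.4 holds for all $k$ simultaneously. For $0<\widehat q\le q_0M$ with $q_0$ small enough,

$$
2ka\le2a+\log\frac{4MT}{\delta h\widehat q}\le(1+\delta)\log\frac M{\widehat q}.
$$

For large $n$, we also have $\operatorname{artanh}((1+\delta)r/T)\le(1+\delta)^3r_n/T$. Consequently

$$
2k\operatorname{artanh}\frac{(1+\delta)r}T\le(1+\delta)^5\,\frac{r_n}h\log\frac M{\widehat q}.
$$

Together with $\widehat q+2\varepsilon_k\le(1+\delta)\widehat q$, this proves (a).

For Algorithm 1, note that $\widehat q\ge\varepsilon$ bounds $k$ by some $K=O(1+\log(M/\varepsilon))$. If $K=n^{o(1)}$, the hypothesis of Theorem 3.3 also holds for large $n$.

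**Lower bound.** Set $r=(1-\eta/2)r_n$. Choose a new $\delta\le1/2$ so small that

$$
c_{\gamma,\delta}(1-\eta/2)^{-1/\gamma}>c_\gamma
\qquad\text{and}\qquad
\sqrt{1-\delta}\ge1-\eta/4.
$$

Then $\mathcal N_\delta(r)\ge n^{1+c}$ for some $c>0$ and all large $n$, so $p\to0$. Also $\sqrt{h^2+8r^2/\delta^2}\to h$. For large $n$, the argument of the hyperbolic cosine in $\Lambda$ is therefore at least $(1-\eta)(r_n/h)\log(M/q)$, for every $q\in(0,M)$. This proves (b). ∎

### D.2 Proof of Corollary 3.8

The unit ball of $H^s$ has metric entropy $O(x^{-d/s})$ at radius $x$ in the uniform norm [23]. Li and Linde [24] show that entropy $O(x^{-a})$ of the Cameron–Martin ball, with $0<a<2$, implies

$$
-\log\mathbb P(\|Z\|\le x)=O(x^{-2a/(2-a)}).
$$

Take $a=d/s$ and $x=r^{1-d/2s}$. Then

$$
\log\mathcal N(r)\le\frac{x^2}{2r^2}-\log\mathbb P(\|Z\|_\infty\le x)=O(r^{-d/s}).
$$

Choosing $r$ to be a sufficiently large multiple of $(\log n)^{-s/d}$ gives $\mathcal N(r)\le\sqrt n$. The upper-bound argument of D.1 then applies.

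For the lower bound, use the construction in $L^2(\mathbb T^d)$, where $\gamma=s/d$. Since $\|\cdot\|_{L^2}\le\|\cdot\|_\infty$, the resulting operators also satisfy Assumption 3.1 on $C(\mathbb T^d)$. ∎

## Appendix E. Two Comparisons

Both statements use the setting of Theorem 3.7.

**Learning without a surrogate.** Suppose $\mathcal U$ is infinite-dimensional. Let $\Pi$ project onto the first $n+1$ coordinates, and let $O$ be a uniformly random orthogonal map onto a fixed $(n+1)$-dimensional subspace of $\mathcal U$. For a small constant $c=c(h,M)$, the operator

$$
G(x)=c\,\exp\Big(-\sum_{j\le n+1}x_j^2\Big)\,O\Pi x
$$

satisfies Assumption 3.1. After $n$ exact solves, some unit vector $v\in\Pi\mathcal X$ is orthogonal to all queries, and the conditional law of $Ov$ is symmetric. With probability at least $1/2$, any prediction at $\sigma_{n+1}v\in\mathcal W$ has error at least $ce^{-\sigma_1^2}\sigma_{n+1}$. Uniform accuracy $q$ therefore requires $n\gtrsim q^{-1/\gamma}$.

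**Solving only at admissible designs.** Suppose all $n\ge2$ queries lie in $\mathcal W$. For independent uniform signs $\varsigma_j$, consider

$$
f(x)=\frac M{\cosh h}\,\sin\Big(D^{-1/2}\sum_{D<j\le2D}\varsigma_jx_j\Big)\,u_0.
$$

This operator satisfies Assumption 3.1. By Hoeffding's inequality, with probability at least $0.9$, its norm is $O(\sigma_D\sqrt{\log n/D})$ at every query of the zero run. Its norm is of order $\sigma_{2D}$ at the admissible design $\sigma_{2D}D^{-1/2}\sum_{D<j\le2D}\varsigma_je_j$.

For small $\varepsilon>0$, choose $D$ just large enough that the first quantity is at most $\varepsilon$. The argument for Theorem 3.6(1) shows that, with probability at least $0.9-2\alpha$, a valid procedure has width at least a constant multiple of

$$
\big(\varepsilon/\sqrt{\log n}\big)^{\gamma/(\gamma+1/2)},
$$

even though every observed residual is zero.
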